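\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{Optimal Bounds on Constrained Occupation Time from Dissipative and Attractive Barriers in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Bounds on Constrained Occupation Time}
\institute{}
\maketitle

\begin{abstract}
Xue, Wang and Ong introduced barrier certificates for the probability that a stochastic discrete-time system makes at least $k$ visits to a target within $N$ steps, before leaving a safe set. When the additive drift $\beta$ of the certificate is nonzero, their upper bound grows exponentially in $N-k$ and their lower bound loses a term linear in $N$. We determine the best bounds that follow from the numerical data of these certificates. For a dissipative barrier with contraction rate $\alpha$, the optimal upper bound is attained by a finite-state system and can be computed with $O(k^3N^2)$ arithmetic operations. It has an elementary formula when $\alpha+\beta\ge1$. When $\alpha+\beta<1$, it lies between an explicit tail of a sum of independent Bernoulli variables and twice that tail, and the factor $2$ cannot be lowered. For an attractive barrier with rate $\alpha>1$ and $-\alpha(\alpha-1)<\beta\le0$, we give a closed-form lower bound whose drift penalty stays bounded as $N\to\infty$. It is optimal whenever the given upper bound on the barrier is at least $1$.
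\end{abstract}

\section{Introduction}
\label{sec:intro}

A barrier certificate reduces a question about the trajectories of a stochastic system to inequalities about a single transition \cite{kushner,prajna}. Verification then has two stages. One finds a function satisfying the inequalities, and a general theorem converts a few numbers attached to that function into a probability bound. The first stage is usually expensive, so it matters whether the second loses information.

We study this question for tasks that accumulate over time, such as repeated inspection or recharging. The relevant quantity is the constrained occupation time $N_\cT(N)$, the number of visits to a target $\cT$ made by time $N$ and before the first safety violation. Xue, Wang and Ong \cite{xwo} bound its tail by means of a \emph{dissipative barrier} $v$ with parameters $\alpha\in(0,1)$ and $\beta\ge0$. For an initial state $X_0\notin\cT$, their main upper bound is
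\[
\PP(N_\cT(N)\ge k)\le\alpha^kv(X_0)+\beta\sum_{t=1}^N\alpha^{k-1-t}.
\]
One function serves all $k$ and $N$. However, if $\beta>0$, the right-hand side exceeds $1$ as soon as $N-k+1>\log(1/\beta)/\log(1/\alpha)$. Over long horizons it is therefore informative only about visiting the target at all but a bounded number of steps. Their lower bound, based on \emph{attractive barriers}, also becomes vacuous for large $N$ unless $\beta=0$.

We show that these losses are avoidable, and we find exactly what the certificates imply. The barrier value is treated as the fortune of a gambler who receives an income $\beta$ per step, places fair bets, and pays a proportional charge for each visit. The value of this game is the optimal upper bound. In particular, if $X_0\notin\cT$, $\alpha+\beta<1$, $w=\alpha v(X_0)+\beta\le1$ and $1\le k\le N$, we obtain
\begin{equation}
\label{eq:headline}
\PP(N_\cT(N)\ge k)\le2\,\PP\big(\Ber(w)+\Bin(k-1,\alpha+\beta)+\Bin(N-k,\beta)\ge k\big),
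\end{equation}
with independent summands. Some system with the same certificate data achieves half of the right-hand side.

Throughout, \emph{optimal} refers to the worst case over all systems sharing the numerical data of the certificate (Problem~\ref{prob}). The contributions are as follows.
\begin{enumerate}
\item \textbf{The optimal upper bound.} Under the unchanged hypotheses of \cite[Theorem~1]{xwo}, we determine the largest possible value of $\PP(N_\cT(N)\ge k)$ for all parameters, and compute it with polynomially many arithmetic operations (Theorem~\ref{thm:exact}).
\item \textbf{A closed form with a sharp constant.} For $\alpha+\beta<1$ we prove \eqref{eq:headline}, extend it to all initial data, and show that the constant $2$ is best possible (Theorem~\ref{thm:two}). If also $\beta>0$, every visit frequency above $\beta/(1-\alpha)$ is exponentially unlikely, and we identify the optimal exponent (Corollary~\ref{cor:freq}).
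\item \textbf{The optimal lower bound.} Under the hypotheses of \cite[Theorem~2]{xwo}, with $\beta>-\alpha(\alpha-1)$, we give a lower bound that can remain positive on the infinite horizon although $\beta<0$. It is attained whenever the given upper bound on the barrier is at least $1$. For $\beta\le-\alpha(\alpha-1)$ no nontrivial bound exists (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection*{Related Work}

\noindent\textbf{Barriers for Single Events.}
Finite-horizon estimates with an additive drift go back to Kushner \cite{kushner} and underlie the verification methods of \cite{steinhardt,santoyo,xuefinite}. When a single visit is required, our upper bound reduces to the classical estimate that is linear in $N$. Converse theorems such as \cite{xuenec,abate} ask whether a given system admits a good certificate. Our main question is the complementary one of how much a given certificate proves.

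\noindent\textbf{Barriers for Cumulative Properties.}
The closest work is \cite{xwo}, from which we take the problem and both barrier conditions. We know of no sharper published bounds for these conditions. The continuous-time counterpart \cite{xueong} has the same exponential and linear losses in the horizon. Wang et al.\ \cite{wang} bound visit counts with certificates that take a counter as an additional argument and are built for a fixed threshold. Kordabad et al.\ \cite{kordabad} use Poisson inequalities to certify expected long-run averages of countable chains, whereas we bound tails at a given horizon.

\noindent\textbf{Extremal Probability Inequalities.}
Obtaining a sharp inequality from a gambling problem and its concave majorants is the method of Dubins and Savage \cite{dubins}. Extremal problems of this type have been solved for martingales with bounded differences \cite{dzindzalieta}, for supermartingales with moving floors and thresholds \cite{koolen}, and for adapted sums in terms of their compensators \cite{compensators}. The constraints in those problems differ from ours, which couples a count to a process with unbounded jumps. Bounds by a constant multiple of a binomial tail are due to Bentkus \cite{bentkus} for martingales, and Le\'on and Perron \cite{leon} found a two-state chain to be extremal under a spectral gap assumption. Our factor $2$ arises as in the reflection principle, with the median theorem of Jogdeo and Samuels \cite{jogdeo} taking the place of symmetry.

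\medskip
Section~\ref{sec:prelim} states the problem and the known results that we need. Section~\ref{sec:main} contains the new bounds, Section~\ref{sec:examples} evaluates them on two scalar systems, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs are deferred to the Appendix.

\noindent\textbf{Notations}: We write $z_+=\max(z,0)$, and $\one_A$ for the indicator of $A$. The symbols $\Ber(p)$ and $\Bin(m,p)$ denote Bernoulli and binomial variables, taken to be independent when they occur in one sum. A \emph{breakpoint} of a piecewise affine function on $[0,\infty)$ is a positive point at which its slope changes. All sets and maps are assumed measurable.

\section{Preliminaries}
\label{sec:prelim}

This section fixes the model, recalls the certificates of \cite{xwo}, and states the median theorem used later.

\subsection{Problem Formulation}

Let $X_{t+1}=f(X_t,d_t)$ be a system on $\RR^n$ with i.i.d.\ disturbances $d_t$. Fix a safe set $\cX$, a target $\cT\subseteq\cX$ and an initial state $X_0\in\cX$. As in \cite{xwo,xuefinite}, let $\widetilde X_t$ be the process frozen at its first exit from $\cX$. It lives on a set $\tX$ containing $\cX$ and all one-step successors of $\cX$. Its transition operator is $Ku(x)=\EE[u(\widetilde X_1)\mid\widetilde X_0=x]$. A frozen trajectory is outside $\cT$, so the constrained occupation time is
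\[
N_\cT(N)=\sum_{t=0}^N\one_\cT(\widetilde X_t),\qquad N\le\infty .
\]
Every finite Markov chain is such a system: identify its states with points of $\RR$ and let $d_t$ be uniform on $[0,1]$.

For a threshold $k$, put $k'=k-\one_\cT(X_0)$. We always assume $1\le k'\le N$, since otherwise the event $\{N_\cT(N)\ge k\}$ is certain or impossible.

\begin{definition}[Dissipative Barrier \cite{xwo}]
Let $\alpha\in(0,1)$ and $\beta\ge0$. A function $v:\tX\to[0,\infty)$ is a dissipative barrier if $v\ge1$ on $\cT$ and
\begin{equation}
\label{eq:diss}
K\widetilde v\le\alpha v+\beta\ \text{ on }\cX,\qquad\text{where }\ \widetilde v=\one_\cT v+\alpha\one_{\tX\setminus\cT}v .
\end{equation}
\end{definition}

\begin{definition}[Attractive Barrier \cite{xwo}]
Let $\alpha>1$, $\beta\le0$ and $\gamma=-\beta/\alpha$. A bounded function $v:\tX\to\RR$ is an attractive barrier if $v\le1$ on $\cT$, $v\le-\beta/(\alpha-1)$ on $\tX\setminus\cX$, and
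\begin{equation}
\label{eq:attr}
K\widehat v\ge v-\gamma\ \text{ on }\cX,\qquad\text{where }\ \widehat v=\one_\cT v+\alpha^{-1}\one_{\tX\setminus\cT}v .
\end{equation}
\end{definition}

Condition \eqref{eq:attr} is the one in \cite{xwo} divided by $\alpha$. Both \eqref{eq:diss} and \eqref{eq:attr} extend to all of $\tX$. Indeed, at a frozen state the first reads $\alpha v\le\alpha v+\beta$, and the second is equivalent to $v\le-\beta/(\alpha-1)$. We write $v_0=v(X_0)$.

\begin{proposition}[{\cite[Theorems 1 and 2]{xwo}}]
Let $N<\infty$. A dissipative barrier gives
\begin{equation}
\label{eq:oldupper}
\PP(N_\cT(N)\ge k)\le\alpha^{k'}v_0+\beta\sum_{t=1}^N\alpha^{k-1-t}.
\end{equation}
An attractive barrier with $a:=\alpha^{-(N-k'+1)}\sup|v|<1$ gives
\begin{equation}
\label{eq:oldlower}
\PP(N_\cT(N)\ge k)\ge\frac{v_0+\alpha^{-\one_\cT(X_0)}\beta N-a}{1-a}.
\end{equation}
\end{proposition}

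\begin{problem}[Optimal Bounds from a Certificate]
\label{prob}
Fix $\alpha$, $\beta$, $v_0$, $\one_\cT(X_0)$, $N$ and $k$. Find the supremum of $\PP(N_\cT(N)\ge k)$ over all systems having a dissipative barrier with these data. Given also a number $M$, find the infimum over all systems having an attractive barrier $v\le M$ with these data.
\end{problem}

\subsection{A One-Step Recursion and a Median Theorem}

For $i,j\ge0$, let $\pi_{i,j}(x)$ be the probability that the frozen process started at $x$ is in $\cT$ at $i+1$ or more of the times $1,\dots,i+j+1$. Thus $j$ is the number of misses allowed. With $\pi_{-1,j}=1$ and $\pi_{i,-1}=0$, the Markov property gives
\begin{equation}
\label{eq:pi}
\pi_{i,j}=K\big(\one_\cT\,\pi_{i-1,j}+\one_{\tX\setminus\cT}\,\pi_{i,j-1}\big).
\end{equation}
For finite $N$ we have $\PP(N_\cT(N)\ge k)=\pi_{k'-1,N-k'}(X_0)$.

\begin{proposition}[Jogdeo and Samuels \cite{jogdeo}]
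\label{prop:median}
Let $S$ be a finite sum of independent Bernoulli variables, not necessarily identically distributed. If $\EE S$ is an integer, then it is a median of $S$.
\end{proposition}

Scaling the success probabilities down shows that $\PP(S\ge m)\ge1/2$ for every integer $m\le\EE S$. We use the proposition in this form.

\section{Optimal Bounds on Constrained Occupation Time}
\label{sec:main}

Subsection~\ref{sub:exact} solves Problem~\ref{prob} for dissipative barriers, and Subsection~\ref{sub:closed} derives the closed form. Subsection~\ref{sub:lower} treats attractive barriers.

\subsection{The Optimal Upper Bound for Dissipative Barriers}
\label{sub:exact}

Fix $\alpha\in(0,1)$ and $\beta\ge0$. Call $\alpha v(x)+\beta$ the \emph{budget} of the state $x$. By \eqref{eq:diss}, it bounds the mean of $y=\widetilde v(x')$ over the successors $x'$ of $x$. If $x'\notin\cT$, the new budget is $y+\beta$. If $x'\in\cT$, then $y\ge1$ and the new budget is $\alpha y+\beta$.

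Accordingly, we define functions on $[0,\infty)$ as follows. For $i,j\ge0$ set $U_{-1,j}=1$ and $U_{i,-1}=0$, and let $U_{i,j}$ be the least concave majorant of
\begin{equation}
\label{eq:g}
g_{i,j}(y)=\begin{cases}U_{i,j-1}(y+\beta),&0\le y<1,\\ U_{i-1,j}(\alpha y+\beta),&y\ge1.\end{cases}
\end{equation}
This recursion makes a visit whenever one is affordable. The next lemma shows that postponing a visit never helps.

\begin{lemma}
\label{lem:U}
For $i,j\ge0$, the function $U_{i,j}$ is continuous, concave, nondecreasing and $[0,1]$-valued, with finitely many affine pieces. Moreover:
\begin{enumerate}
\item[(a)] $U_{i,j-1}(y+\beta)\le U_{i,j}(y)\le U_{i-1,j}(\alpha y+\beta)$ for all $y\ge0$, with equality on the right for $y\ge1$.
\item[(b)] On $[0,1]$, the graph of $U_{i,j}$ is the upper convex hull of the points $(y,g_{i,j}(y))$ for which $y\in\{0,1\}$, or $0<y<1$ and $y+\beta$ is a breakpoint of $U_{i,j-1}$.
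\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i+j$. Put $g^-(y)=U_{i,j-1}(y+\beta)$ and $g^+(y)=U_{i-1,j}(\alpha y+\beta)$. Both are concave and piecewise affine. If $i=0$ or $j=0$, then clearly $g^-\le g^+$. Otherwise, (a) for $(i,j-1)$, monotonicity, and (a) for $(i-1,j)$ give in turn
\[
g^-(y)\le U_{i-1,j-1}(\alpha y+\alpha\beta+\beta)\le U_{i-1,j-1}(\alpha y+2\beta)\le g^+(y).
\]
Let $u$ be the function on $[0,1]$ described in (b). Then $u\ge g^-$, because this holds at the listed points and $g^-$ is affine between them. Also $u\le g^+$, by concavity of $g^+$, and $u(1)=g^+(1)$. Hence the left slope of $u$ at $1$ is at least the left slope of $g^+$ there, and so at least its right slope.

The function equal to $u$ on $[0,1]$ and to $g^+$ on $[1,\infty)$ is therefore a concave majorant of $g_{i,j}$. Every concave majorant dominates it, so it equals $U_{i,j}$. Finally, a nonnegative concave function on $[0,\infty)$ is nondecreasing. \qed
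\end{proof}

\begin{theorem}[Optimal Upper Bound]
\label{thm:exact}
Let $\alpha\in(0,1)$, $\beta\ge0$ and $1\le k'\le N<\infty$. Let $v_0\ge0$, with $v_0\ge1$ if $X_0\in\cT$, and put
\[
U^*=U_{k'-1,\,N-k'}(\alpha v_0+\beta).
\]
\begin{enumerate}
\item \textbf{Validity.} Every system having a dissipative barrier with these data satisfies $\PP(N_\cT(N)\ge k)\le U^*$.
\item \textbf{Optimality.} Equality holds for some finite-state system having a dissipative barrier with these data.
\item \textbf{Comparison.} $U^*\le\alpha^{k'}v_0+\beta\sum_{t=1}^N\alpha^{(k'-t)_+}$. Hence $U^*$ is at most the bound \eqref{eq:oldupper}, and is strictly smaller if $\beta>0$ and $N\ge k$.
\item \textbf{Computation.} If $\beta=0$, then $U_{i,j}(w)=\min(1,\alpha^iw)$. If $\alpha+\beta\ge1$, then $U_{i,j}(w)=\min(1,w+j\beta)$. In all cases $U^*$ can be computed with $O(k^3N^2)$ arithmetic operations and comparisons.
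\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Validity.}
We show $\pi_{i,j}\le U_{i,j}(\alpha v+\beta)$ on $\tX$ by induction on $i+j$. The two sides agree when an index is $-1$. Let $i,j\ge0$, $x'\in\tX$ and $y=\widetilde v(x')$. By the induction hypothesis and Lemma~\ref{lem:U}(a),
\begin{align*}
\pi_{i-1,j}(x')&\le U_{i-1,j}(\alpha y+\beta)=U_{i,j}(y)&&\text{if }x'\in\cT\text{ (so that $y\ge1$)},\\
\pi_{i,j-1}(x')&\le U_{i,j-1}(y+\beta)\le U_{i,j}(y)&&\text{if }x'\notin\cT .
\end{align*}
Now \eqref{eq:pi}, Jensen's inequality and \eqref{eq:diss} give
\[
\pi_{i,j}\le K\big(U_{i,j}\circ\widetilde v\big)\le U_{i,j}(K\widetilde v)\le U_{i,j}(\alpha v+\beta).
\]

\noindent\textbf{Step 2: An extremal system.}
We build a finite tree of safe states, each labelled by a pair $(i,j)$. The root is $X_0$, with the prescribed data and the label $(k'-1,N-k')$. Consider a node with $i,j\ge0$ and budget $w$. There is a random variable $Y\ge0$ with at most two values such that
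\[
\EE Y=w,\qquad\EE\,g_{i,j}(Y)=U_{i,j}(w).
\]
For $w\ge1$ take $Y=w$. For $w<1$ use the ends of the hull segment above $w$ in Lemma~\ref{lem:U}(b).

Give the node one child for each value $y$ of $Y$, reached with probability $\PP(Y=y)$. If $y\ge1$, the child lies in $\cT$, has $v=y$ and is labelled $(i-1,j)$. If $y<1$, it lies outside $\cT$, has $v=y/\alpha$ and is labelled $(i,j-1)$. A node with an index $-1$ moves to an unsafe state, where $v=0$.

Each child has $\widetilde v=y$, so \eqref{eq:diss} holds, and $v\ge1$ on $\cT$. By \eqref{eq:pi} and \eqref{eq:g}, induction from the leaves gives $\pi_{i,j}=U_{i,j}(w)$ at every node with label $(i,j)$ and budget $w$.

\noindent\textbf{Step 3: Comparison.}
Let $R_{i,j}(y)=\alpha^iy+\beta\big(j+\sum_{r=0}^{i-1}\alpha^r\big)$. These functions are nonnegative and affine, and $R_{0,j}(y)\ge1$ for $y\ge1$. Furthermore,
\[
R_{i,j-1}(y+\beta)\le R_{i,j}(y)\quad(j\ge1),\qquad R_{i-1,j}(\alpha y+\beta)=R_{i,j}(y)\quad(i\ge1).
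\]
By induction $g_{i,j}\le R_{i,j}$, and hence $U_{i,j}\le R_{i,j}$. At $y=\alpha v_0+\beta$ this is the stated inequality. It remains to note that $(k'-t)_+\ge k-1-t$, with strict inequality for $t=N\ge k$.

Part 4 is proved in the Appendix. \qed
\end{proof}

For $\beta=0$, the theorem shows that \eqref{eq:oldupper}, truncated at $1$, was already optimal. For $\beta>0$, part 3 removes the exponential growth, but that simple estimate still contains the term $\beta(N-k')$. The next subsection shows that $U^*$ can be exponentially small even when this term is large.

\subsection{A Closed Form with the Sharp Factor Two}
\label{sub:closed}

By Theorem~\ref{thm:exact}(4), only the case
\[
p:=\alpha+\beta<1,\qquad q:=1-p,
\]
needs further study. For $i,j\ge0$ and $0\le w\le1$ define
\begin{equation}
\label{eq:B}
B_{i,j}(w)=\PP\big(\Ber(w)+\Bin(i,p)+\Bin(j,\beta)\ge i+1\big).
\end{equation}
Set $B_{-1,j}=1$ and $B_{i,-1}=0$, and for $w>1$ let $B_{i,j}(w)=B_{i-1,j}(\alpha w+\beta)$. On $[0,1]$ the function $B_{i,j}$ is affine, and \eqref{eq:B} gives directly
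\begin{equation}
\label{eq:Brec}
B_{i,j}(0)=B_{i,j-1}(\beta),\qquad B_{i,j}(1)=B_{i-1,j}(p).
\end{equation}
Comparison with \eqref{eq:pi} shows that, for $w\le1$, $B_{i,j}(w)$ is the occupation tail of a two-state chain. This chain is in the target at time $1$ with probability $w$. Afterwards it enters the target with probability $\beta$ and stays there with probability $p$. It corresponds to the gambler who always bets on the two outcomes $y=0$ and $y=1$. Saving can be better than betting in this way, but by a factor of at most two.

\begin{theorem}[Bernoulli Tail Bound]
\label{thm:two}
Let $\alpha\in(0,1)$, $\beta\ge0$ and $\alpha+\beta<1$. For all $i,j\ge0$ and $w\ge0$,
\begin{equation}
\label{eq:sandwich}
B_{i,j}(w)\le U_{i,j}(w)\le2B_{i,j}(w).
\end{equation}
In particular, for finite $N$, a dissipative barrier with these parameters gives
\[
\PP(N_\cT(N)\ge k)\le2B_{k'-1,\,N-k'}(\alpha v_0+\beta).
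\]
The constant $2$ cannot be lowered, even for a fixed pair $(\alpha,\beta)$ with $\beta>0$ and $(1-\alpha)/\beta\in\{2,3,\dots\}$.
\end{theorem}

The proof places an affine function between $U_{i,j}$ and $2B_{i,j}$. It is the value of a modified game in which the gambler is declared the winner once the sum in \eqref{eq:B} has mean $i+1$. At that moment the two-state chain would still succeed with probability at least $1/2$. The main work is to show that no strategy in the original game beats this value.

\begin{proof}
For $w>1$, both $U$ and $B$ pass from $(i,j,w)$ to $(i-1,j,\alpha w+\beta)$, and both equal $1$ when $i=-1$. It thus suffices to prove \eqref{eq:sandwich} for $w\in[0,1]$. There the left inequality follows by induction from \eqref{eq:Brec} and
\[
U_{i,j}(w)\ge(1-w)\,U_{i,j-1}(\beta)+w\,U_{i-1,j}(p).
\]

\noindent\textbf{Step 1: The modified game.}
Put $\sigma_{i,j}=1+iq-j\beta$. The sum in \eqref{eq:B} has mean $i+1+w-\sigma_{i,j}$. By Proposition~\ref{prop:median},
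\begin{equation}
\label{eq:half}
B_{i,j}(w)\ge\tfrac12\qquad\text{if }w\in[0,1]\text{ and }w\ge\sigma_{i,j}.
\end{equation}
Set $\ell_{i,-1}=0$. For $i,j\ge0$ with $\sigma_{i,j}>0$, define the affine function $\ell_{i,j}$ by
\begin{equation}
\label{eq:ell}
\ell_{i,j}(0)=\ell_{i,j-1}(\beta),\qquad
\begin{cases}\ell_{i,j}(1)=\ell_{i-1,j}(p)&\text{if }\sigma_{i,j}>1,\\ \ell_{i,j}(\sigma_{i,j})=1&\text{if }\sigma_{i,j}\le1.\end{cases}
\end{equation}
This is well defined, since $\sigma_{i,j-1}=\sigma_{i,j}+\beta$, and since $\sigma_{i,j}>1$ implies $i\ge1$ and $\sigma_{i-1,j}=\sigma_{i,j}-q>p$. Let $D_{i,j}$ be the slope of $\ell_{i,j}$, so that $D_{i,-1}=0$.

\noindent\textbf{Step 2: Slope inequalities.}
We claim that, whenever $\sigma_{i,j}>0$,
\begin{align}
&D_{i,j}\ge D_{i,j-1}\ge0,\label{eq:s1}\\
&\ell_{i,j}(\sigma_{i,j})\le1,\label{eq:s2}\\
&pD_{i-1,j}\le D_{i,j}\le D_{i-1,j}\qquad\text{if }\sigma_{i,j}>1.\label{eq:s3}
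\end{align}
We use induction on $i$ and, for fixed $i$, on $j$. Write $\sigma=\sigma_{i,j}$.

Suppose first that $\sigma\le1$. Then \eqref{eq:s2} holds by definition. By \eqref{eq:s2} for $(i,j-1)$, which is trivial if $j=0$,
\[
\sigma D_{i,j}=1-\ell_{i,j-1}(\beta)\ge\ell_{i,j-1}(\sigma+\beta)-\ell_{i,j-1}(\beta)=\sigma D_{i,j-1}.
\]
This proves \eqref{eq:s1}.

Suppose now that $\sigma>1$. Then $\sigma_{i,s}>1$ for $0\le s\le j$, and for these $s$ the definition \eqref{eq:ell} yields
\begin{align*}
\ell_{i,s}(1)&=\ell_{i-1,s}(p)=\ell_{i-1,s-1}(\beta)+pD_{i-1,s},\\
\ell_{i,s}(0)&=\ell_{i,s-1}(\beta)=\ell_{i-1,s-1}(p)-(1-\beta)D_{i,s-1}.
\end{align*}
Subtracting and using $p-\beta=\alpha$, we find
\[
D_{i,s}=pD_{i-1,s}+(1-\beta)D_{i,s-1}-\alpha D_{i-1,s-1}.
\]
Since $(1-\beta)p-\alpha=q\beta$, this recurrence has the solution
\begin{equation}
\label{eq:conv}
D_{i,s}=pD_{i-1,s}+\sum_{r=1}^sq\beta(1-\beta)^{r-1}D_{i-1,s-r},\qquad0\le s\le j .
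\end{equation}
The weights are nonnegative and sum to at most $p+q=1$. The sequence $D_{i-1,0},\dots,D_{i-1,j}$ is nonnegative and nondecreasing by induction. Hence \eqref{eq:conv} implies both \eqref{eq:s1} and \eqref{eq:s3}. Finally, $p+\sigma-1=\sigma_{i-1,j}$, so the right half of \eqref{eq:s3} gives
\[
\ell_{i,j}(\sigma)=\ell_{i-1,j}(p)+(\sigma-1)D_{i,j}\le\ell_{i-1,j}(\sigma_{i-1,j})\le1 .
\]

\noindent\textbf{Step 3: $U_{i,j}\le\ell_{i,j}$ on $[0,\infty)$ when $\sigma_{i,j}>0$.}
As $\ell_{i,j}$ is affine, it suffices to show $g_{i,j}\le\ell_{i,j}$. We use induction on $i+j$. For $y<1$, by \eqref{eq:s1},
\[
g_{i,j}(y)\le\ell_{i,j-1}(y+\beta)=\ell_{i,j}(0)+yD_{i,j-1}\le\ell_{i,j}(y).
\]
Let $y\ge1$. If $\sigma_{i,j}\le1$, then $\ell_{i,j}(y)\ge1\ge g_{i,j}(y)$. If $\sigma_{i,j}>1$, then $\alpha\le p$ and the left half of \eqref{eq:s3} give
\[
g_{i,j}(y)\le\ell_{i-1,j}\big(p+\alpha(y-1)\big)=\ell_{i,j}(1)+\alpha(y-1)D_{i-1,j}\le\ell_{i,j}(y).
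\]

\noindent\textbf{Step 4: $\ell_{i,j}\le2B_{i,j}$ on $[0,\min(1,\sigma_{i,j})]$ when $\sigma_{i,j}>0$.}
Both sides are affine on this interval, so we check its endpoints, again by induction. At $0$, since $\beta\le\min(1,\sigma_{i,j-1})$,
\[
\ell_{i,j}(0)=\ell_{i,j-1}(\beta)\le2B_{i,j-1}(\beta)=2B_{i,j}(0).
\]
If $\sigma_{i,j}>1$, then $p\le\min(1,\sigma_{i-1,j})$ and
\[
\ell_{i,j}(1)=\ell_{i-1,j}(p)\le2B_{i-1,j}(p)=2B_{i,j}(1).
\]
If $\sigma_{i,j}\le1$, then $\ell_{i,j}(\sigma_{i,j})=1\le2B_{i,j}(\sigma_{i,j})$ by \eqref{eq:half}.

Steps 3 and 4 prove the right inequality of \eqref{eq:sandwich} for $w\in[0,1]$ with $w<\sigma_{i,j}$. For the other $w\in[0,1]$ it follows from \eqref{eq:half} and $U_{i,j}\le1$.

\noindent\textbf{Step 5: Sharpness.}
Suppose that $m=q/\beta$ is a positive integer. Lemma~\ref{lem:U}(a) gives
\[
U_{i,mi}(1)=U_{i-1,mi}(p)\ge U_{i-1,m(i-1)}(p+m\beta)=U_{i-1,m(i-1)}(1)\qquad(i\ge1).
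\]
Hence $U_{i,mi}(1)=U_{0,0}(1)=1$. On the other hand, $B_{i,mi}(1)$ is the probability that a sum of $i$ independent copies of $\Ber(p)+\Bin(m,\beta)$ is at least $i$. Each copy has mean $1$ and positive variance. By the central limit theorem, $B_{i,mi}(1)\to1/2$ as $i\to\infty$. \qed
\end{proof}

Theorem~\ref{thm:two} settles the regime in which $k$ is proportional to $N$.

\begin{corollary}[Critical Frequency and Optimal Exponent]
\label{cor:freq}
Let $\beta>0$ and $\alpha+\beta<1$. Fix the initial data, and let $N\to\infty$ with $k/N\to\kappa\in(0,1)$. If $\kappa<\beta/(1-\alpha)$, then $U^*\to1$. If $\kappa>\beta/(1-\alpha)$, then
\[
-\frac{\log U^*}{N}\longrightarrow\sup_{\lambda\ge0}\big\{\lambda\kappa-\kappa\log(q+pe^\lambda)-(1-\kappa)\log(1-\beta+\beta e^\lambda)\big\}>0 .
\]
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

In the same regime, the bound \eqref{eq:oldupper} tends to infinity for every $\kappa\in(0,1)$. The critical frequency also has a meaning for an individual system, once the barrier is allowed to vary.

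\begin{proposition}[Best Critical Frequency of a System]
\label{prop:converse}
For any system, the infimum of $\beta/(1-\alpha)$ over its bounded dissipative barriers and their parameters equals
\[
\varphi=\inf_{L\ge1}\ \sup_{x\in\tX}\ \frac1L\sum_{t=1}^LK^t\one_\cT(x).
\]
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Thus, for every system and every $\kappa\in(\varphi,1)$, a single dissipative barrier certifies that $\PP(N_\cT(N)\ge\kappa N)$ decays exponentially in $N$.

\subsection{The Optimal Lower Bound for Attractive Barriers}
\label{sub:lower}

Now let $\alpha>1$ and $\beta\le0$, and put
\[
\gamma=-\beta/\alpha,\qquad\theta=\gamma/(\alpha-1).
\]
The condition $\theta<1$ means $\beta>-\alpha(\alpha-1)$. The worst system turns out to be simple. It first makes $k'-1$ visits, lowering the barrier by $\gamma$ each time. A single random step then decides whether the last visit occurs in time. The drift is charged in full for only $k'$ steps, and its effect on the other steps is geometrically discounted.

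\begin{theorem}[Optimal Lower Bound]
\label{thm:lower}
Suppose $\theta<1$. Then every attractive barrier satisfies $v\le1+\gamma$. Let $\sup v\le M\le1+\gamma$, and define $c_j=\theta+(M/\alpha-\theta)\alpha^{-j}$ and $c_\infty=\theta$.
\begin{enumerate}
\item \textbf{Validity.} For finite $k$ and $1\le k'\le N\le\infty$,
\begin{equation}
\label{eq:newlower}
\PP(N_\cT(N)\ge k)\ge\frac{(v_0-k'\gamma-c_{N-k'})_+}{1-c_{N-k'}}.
\end{equation}
\item \textbf{Optimality.} Let $M\in[1,1+\gamma]$ and $v_0\le M$, with $v_0\le1$ if $X_0\in\cT$. Then equality holds for some finite-state system having an attractive barrier $v\le M$ with these data.
\item \textbf{Comparison.} With $M=\min(\sup|v|,1+\gamma)$, the bound \eqref{eq:newlower} is at least the bound \eqref{eq:oldlower} whenever the latter applies.
\end{enumerate}
If instead $\theta\ge1$, the data of any attractive barrier are shared by a system with $\PP(N_\cT(N)\ge k)=0$.
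\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: An a priori bound.}
Let $s=\sup v$. By \eqref{eq:attr}, $s\le\gamma+\max(1,s/\alpha)$. Thus $s\le1+\gamma$ or $s\le\alpha\theta=\theta+\gamma$, that is, $s\le\gamma+\max(1,\theta)$.

If $\theta\ge1$, then $s\le\alpha\theta$, so $s/\alpha\ge s-\gamma$. The system that jumps from $X_0$ to an absorbing safe state outside $\cT$ with $v=s$ then satisfies \eqref{eq:attr}. This proves the last assertion.

From now on $\theta<1$. Then $v\le1+\gamma<\alpha$, so $\widehat v\le1$. Each $c_j$ lies between $\theta$ and $M/\alpha$, hence $c_j<1$. Moreover,
\begin{equation}
\label{eq:c}
c_0=M/\alpha,\qquad c_{j-1}=\alpha c_j-\gamma,\qquad1-c_{j-1}\le\alpha(1-c_j).
\end{equation}

\noindent\textbf{Step 2: Validity.}
Let $\Phi_{i,j}(y)=(y-i\gamma-c_j)_+/(1-c_j)$, a convex nondecreasing function. We show $\pi_{i,j}\ge\Phi_{i,j}(v-\gamma)$ for $i,j\ge0$ by induction on $i+j$. Take $x'\in\tX$ and $y=\widehat v(x')$. We check that the integrand in \eqref{eq:pi} is at least $\Phi_{i,j}(y)$ at $x'$.
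\begin{itemize}
\item Let $x'\in\cT$. If $i=0$, the integrand is $1\ge\Phi_{0,j}(y)$, as $y\le1$. If $i\ge1$, it is at least $\Phi_{i-1,j}(y-\gamma)=\Phi_{i,j}(y)$.
\item Let $x'\notin\cT$. If $j=0$, then $y\le c_0$ and $\Phi_{i,0}(y)=0$. If $j\ge1$, then by \eqref{eq:c} the integrand is at least
\[
\Phi_{i,j-1}(\alpha y-\gamma)=\frac{\alpha\,(y-c_j-i\gamma/\alpha)_+}{1-c_{j-1}}\ge\Phi_{i,j}(y).
\]
\end{itemize}
Jensen's inequality and \eqref{eq:attr} now give $\pi_{i,j}\ge\Phi_{i,j}(K\widehat v)\ge\Phi_{i,j}(v-\gamma)$. Taking $i=k'-1$ and $j=N-k'$ proves \eqref{eq:newlower} for finite $N$. Letting $N\to\infty$ proves it for $N=\infty$.

\noindent\textbf{Step 3: An extremal system.}
All states below are safe. If $\theta>M/\alpha$, then $M/\alpha>M-\gamma$. The system that jumps to an absorbing state outside $\cT$ with $v=M$ then satisfies \eqref{eq:attr}. Its success probability is $0$, so it attains \eqref{eq:newlower}.

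Let $\theta\le M/\alpha$, so that $\alpha c_r\le M$ for all $r$. Put $j=N-k'$, assumed finite for the moment, and let $\eta\in[0,1]$ be the right-hand side of \eqref{eq:newlower}. From $x_0=X_0$, move deterministically through target states $x_1,\dots,x_{k'-1}$ with $v(x_t)=v_0-t\gamma\le1$. From $x_{k'-1}$, move with probability $\eta$ to an absorbing target state $x_*$ with $v(x_*)=1$. Otherwise follow the path
\[
z_j\to z_{j-1}\to\dots\to z_0\to x_*,\qquad z_r\notin\cT,\quad v(z_r)=\alpha c_r .
\]
Condition \eqref{eq:attr} holds at $x_{k'-1}$ because $\eta+(1-\eta)c_j\ge v_0-k'\gamma$. It holds at $z_r$, $r\ge1$, by \eqref{eq:c}, and at $z_0$ because $M-\gamma\le1$. At the other states it is immediate. The states $z_j,\dots,z_0$ occupy the times $k',\dots,N$, so the success probability is $\eta$. For $N=\infty$, replace the path by one absorbing state outside $\cT$ with $v=\alpha\theta$.

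\noindent\textbf{Step 4: Comparison.}
Put $j=N-k'$, $\xi=v_0-\gamma N\le1$ and $a'=M\alpha^{-(j+1)}\le a$. The bound \eqref{eq:oldlower} is at most $(\xi-a)/(1-a)$, which is at most $(\xi-a')/(1-a')$. Since $c_j=a'+\gamma\sum_{r=1}^j\alpha^{-r}$ lies in $[a',a'+j\gamma]$, we have $\xi-a'\le v_0-k'\gamma-c_j$ and $1-a'\ge1-c_j$. Part 3 follows. \qed
\end{proof}

For $N=\infty$ and $\theta<1$, the theorem reads
\[
\PP(N_\cT(\infty)\ge k)\ge\frac{(v_0-k'\gamma-\theta)_+}{1-\theta}.
\]
At $\beta=0$ this recovers \cite[Corollary~1]{xwo}. It also shows that the restriction to $\beta=0$ made there is not needed for an infinite-horizon guarantee.

\begin{remark}[No additional synthesis]
The indices $i$ and $j$ enter only scalar computations that do not involve the dynamics. A barrier found for Theorem~1 or Theorem~2 of \cite{xwo} can be reused unchanged, for every $k$ and $N$.
\end{remark}

\section{Illustrating Examples}
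\label{sec:examples}

Both examples reuse barriers from \cite[Section~4]{xwo}, so the gains come entirely from the new theorems. They are based on the system $X_{t+1}=0.5X_t+d_t$ with $d_t$ uniform on $\{-0.1,0.1\}$.

\begin{example}[Upper Bounds]
Take $\cX=[-4,4]$, $\cT=[2,3]$ and $X_0=0$. By \cite[Example~1]{xwo}, $v(x)=(x/2)^4$ is a dissipative barrier with $\alpha=0.9$ and $\beta=0.0002$. The initial budget is $\beta$.

The function $\ell_{i,j}$ from the proof of Theorem~\ref{thm:two} gives a bound that can be evaluated by hand. Suppose $j\beta<q$. For $s\le j$ we have $\ell_{0,s}(w)=w+s\beta$, and \eqref{eq:conv} gives $D_{i,s}\le(p+q\beta j)^i$. Also $\ell_{i,j}(\beta)=\beta\sum_{s=0}^jD_{i,s}$. Therefore, when $(N-k)\beta<q$,
\begin{equation}
\label{eq:ex}
U^*\le\beta\,(N-k+1)\big(p+q\beta(N-k)\big)^{k-1}.
\end{equation}
Table~\ref{tab:upper} compares this with \eqref{eq:oldupper}. Over longer horizons, Corollary~\ref{cor:freq} shows that the same barrier makes every visit frequency above $0.002$ exponentially unlikely.

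\begin{table}[ht]
\centering
\caption{Upper bounds for $k=7$ from the same barrier. The last row is rounded up.}
\label{tab:upper}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\hline
\textbf{Horizon} $N$&10&30&60&100&500\\
\hline
Bound \eqref{eq:oldupper} of \cite{xwo}&0.0020&0.024&0.59&$>1$&$>1$\\
Bound \eqref{eq:ex}&0.00043&0.0026&0.0058&0.011&0.057\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Discussion.} The true probability for this system is $0$, as a second barrier in \cite{xwo} shows. This is consistent with Theorem~\ref{thm:exact}, which describes the worst system having the same $\alpha$, $\beta$ and $v_0$.
\end{example}

\begin{example}[Lower Bounds under Rare Faults]
Take $\cX=[-1,1]$, $\cT=[-0.2,0.2]$ and $X_0=0.5$. Let $v$ equal $1$ on $\cT$, $0.99$ for $0.2<|x|\le0.6$, and $0$ elsewhere. By \cite[Example~2]{xwo}, $K\widehat v\ge v$ for $\alpha=1.009$.

Now add an independent fault that ejects the state from $\cX$ with probability $10^{-4}$ per step. Then $K\widehat v\ge(1-10^{-4})v\ge v-10^{-4}$. So $v$ is an attractive barrier with $\gamma=10^{-4}$, $\theta=1/90$ and $M=1$. For $k=10$, the bound \eqref{eq:oldlower} is about $0.889$ at $N=10^3$ and is negative for $N\ge10^4$. The bound \eqref{eq:newlower} exceeds $0.988$ for every $N\ge10^3$, including $N=\infty$.
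\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have determined the largest occupation probability compatible with the data of a dissipative barrier. For $\alpha+\beta<1$ it agrees with a Bernoulli tail up to the sharp factor $2$. We have also determined the smallest probability compatible with the data of an attractive barrier whose given upper bound is at least $1$. Any further improvement in these settings must use more information about the system or the barrier. We have not treated the weighted attractive barriers of \cite[Theorem~3]{xwo} or the continuous-time certificates of \cite{xueong}, for which the same extremal question can be asked.

\section*{Appendix}

\begin{proof}[of Theorem~\ref{thm:exact}, part 4]
\noindent\textbf{Step 1: The explicit cases.}
Let $F_{i,j}(y)$ denote $\min(1,\alpha^iy)$ if $\beta=0$, and $\min(1,y+j\beta)$ if $\alpha+\beta\ge1$. Assume inductively that the formula holds for smaller $i+j$. Then \eqref{eq:g} gives $g_{i,j}=F_{i,j}$ for $j\ge1$, and $g_{i,0}=\one_{[1,\infty)}F_{i,0}$. Each $F_{i,j}$ is concave, and $F_{i,0}$ is linear on $[0,1]$. Hence $U_{i,j}=F_{i,j}$.

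\noindent\textbf{Step 2: Counting breakpoints.}
Let $\beta>0$ and $p=\alpha+\beta<1$. Define $\Psi(y)=y+\beta$ for $y<1$ and $\Psi(y)=\alpha y+\beta$ for $y\ge1$. Let $b$ be a breakpoint of $U_{i,j}$. By Lemma~\ref{lem:U}, $\Psi(b)$ is a breakpoint of $U_{i,j-1}$ if $b<1$, and of $U_{i-1,j}$ if $b>1$. Functions with an index $-1$ have no breakpoints. So the orbit of $b$ reaches $1$ after at most $j$ steps of the first kind and at most $i$ steps of the second kind.

The map $\Psi$ sends $[0,1+\beta)$ into itself. Its first-return map on $J=[1,1+\beta)$ sends $1+z$ to the unique point of $J$ congruent to $p+\alpha z$ modulo $\beta$. This map is injective, because $\alpha z$ ranges over an interval shorter than $\beta$. Thus at most $i+1$ points of $J$ reach $1$ within $i$ returns.

A breakpoint $b\le1$ first meets $J$ at one of these points, after at most $j$ additions of $\beta$. Hence $U_{i,j}$ has at most $(i+1)(j+1)$ breakpoints in $(0,1]$. Its other breakpoints are mapped injectively to breakpoints of $U_{i-1,j}$. By induction on $i$, it has at most $(i+1)^2(j+1)$ breakpoints in all.

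\noindent\textbf{Step 3: Cost.}
Store each function as the sorted list of its vertices. By Lemma~\ref{lem:U}, the list for $U_{i,j}$ is obtained from those for $U_{i,j-1}$ and $U_{i-1,j}$ by affine substitutions and one upper hull of sorted points. This takes a number of operations linear in the lengths of the lists. There are at most $kN$ functions to compute, each with $O(k^2N)$ vertices. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:freq}]
The iterates of $w\mapsto\alpha w+\beta$ converge to $\beta/(1-\alpha)<1$. Starting from $\alpha v_0+\beta$, they therefore reach some $w'\in[\beta,1]$ after a number $r$ of steps that does not depend on $N$. For large $N$, put $i=k'-1-r\ge0$, $j=N-k'$ and $Z_N=\Bin(i,p)+\Bin(j,\beta)$. Theorem~\ref{thm:two} gives
\[
\max\big\{\PP(Z_N\ge i+1),\ \beta\,\PP(Z_N\ge i)\big\}\le U^*\le2\,\PP(Z_N\ge i).
\]
We have $i/N\to\kappa$, and $Z_N/N\to\kappa\alpha+\beta$ in probability. If $\kappa<\beta/(1-\alpha)$, this limit exceeds $\kappa$, and so $U^*\to1$.

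Let $\kappa>\beta/(1-\alpha)$. For every real $\lambda$,
\[
\tfrac1N\log\EE e^{\lambda Z_N}\to\Lambda(\lambda)=\kappa\log(q+pe^\lambda)+(1-\kappa)\log(1-\beta+\beta e^\lambda).
\]
Since $\Lambda$ is finite and differentiable on $\RR$, the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{dembo} shows that $Z_N/N$ satisfies the large deviation principle with rate $\Lambda^*(z)=\sup_\lambda\{\lambda z-\Lambda(\lambda)\}$. This rate is finite and convex on $(0,1)$, hence continuous there, and it is nondecreasing to the right of $\Lambda'(0)=\kappa\alpha+\beta<\kappa$. Therefore $-\frac1N\log\PP(Z_N\ge i)\to\Lambda^*(\kappa)$. As $\Lambda'(0)<\kappa$, the supremum defining $\Lambda^*(\kappa)$ is positive and may be restricted to $\lambda\ge0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:converse}]
Let $v$ be a bounded dissipative barrier. Since $\widetilde v=\alpha v+(1-\alpha)\one_\cT v$ and $v\ge1$ on $\cT$, condition \eqref{eq:diss} gives $(1-\alpha)K\one_\cT\le\alpha(v-Kv)+\beta$. Applying $K^{t-1}$ and summing over $t$, we get
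\[
(1-\alpha)\sum_{t=1}^LK^t\one_\cT\le\alpha\sup v+L\beta .
\]
Dividing by $L$ and letting $L\to\infty$ yields $\varphi\le\beta/(1-\alpha)$.

Conversely, fix $L$, and let $\varphi_L$ be the supremum in the definition of $\varphi$. We use the standard averaged solution of the Poisson inequality,
\[
h=\frac1L\sum_{t=1}^{L-1}(L-t)K^t\one_\cT .
\]
It satisfies $0\le h\le L$ and $Kh-h+K\one_\cT=\frac1L\sum_{t=1}^LK^t\one_\cT\le\varphi_L$. For $\varepsilon>0$ put $v=1+\varepsilon h$ and $\alpha=1/(1+\varepsilon)$, so that $\alpha\varepsilon=1-\alpha$. Then
\[
K\widetilde v-\alpha v\le(1-\alpha)\big(Kh-h+K\one_\cT+\varepsilon L\big)\le(1-\alpha)(\varphi_L+\varepsilon L).
\]
Thus $v$ is a bounded dissipative barrier with $\beta/(1-\alpha)=\varphi_L+\varepsilon L>0$. Let $\varepsilon\to0$ and take the infimum over $L$. \qed
\end{proof}

\end{document}
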